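# The Distributions Realized by Multivalued Stochastic Relay Circuits in an Arbitrary Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic relay circuit generates a probability distribution from switches that close independently at random. A basic question is whether the switches $\frac1q,\dots,\frac{q-1}q$ generate every probability with denominator $q^n$. Series-parallel circuits are known to succeed when $q$ is a multiple of 2 or 3, and to fail for every prime $q\ge5$.

In this paper, we settle the question for general circuits, in every base and for any number of states. For each $q\ge3$, the switches $\frac1q,\frac2q,\frac{q-2}q,\frac{q-1}q$ realize every probability with denominator $q^n$, by a planar circuit of optimal size $O_q(n)$. With more than two states, an obstruction appears. Suppose that random switches take only the lowest and highest states, and that deterministic switches are available. Then an $N$-state distribution with denominator $q^n$ is realizable if and only if $q$ is even or exactly one numerator is odd. We also show that switches of unknown bias, their complements and rational constant switches exactly realize every distribution whose entries are rational polynomials in the biases, strictly positive on the closed unit cube.

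## I. Introduction

### A. Motivation

An algorithm that tosses a coin can store the outcome and consult it many times. A network of independent random switches cannot, since each outcome acts at a single place. Lee and Bruck [1] studied what this structural restriction costs. They asked which distributions multivalued relay circuits realize, how few kinds of switch are needed, and whether the constructions can be efficient.

Their constructions use series and parallel connections, both of which multiply probabilities. We show that a suitable non-series-parallel circuit adds probabilities exactly. This determines the expressive power of the standard switch sets.

### B. Multivalued Stochastic Relays

We use the model of [1]. An *$N$-state circuit* is a graph with two terminals whose edges are switches. A deterministic switch has a fixed state in $\{0,\dots,N-1\}$. A *$y$-pswitch* has state $N-1$ with probability $y$ and state 0 otherwise. All pswitches are independent. The state of the circuit is the maximum, over paths between the terminals, of the minimum state on the path. We write $\wedge$ for series and $\vee$ for parallel connection. Circuits built with these two operations alone are *sp circuits*.

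For $N=2$, the states are called open and closed, and a circuit *realizes* its closure probability. A circuit that realizes $y$ can replace a $y$-pswitch for any $N$. The $j$th *tail* of an $N$-state circuit is $\Pr[\text{state}\ge j]$. It equals the closure probability when the switches of state at least $j$ are regarded as closed.

A circuit is *planar* if it has a plane drawing with both terminals on the outer face. Substituting planar circuits for edges preserves planarity. If a planar circuit realizes $y$, then its planar dual, with every switch complemented, realizes $1-y$.

### C. Earlier Work

Wilhelm and Bruck [2] showed that $\{\frac1q,\dots,\frac{q-1}q\}$ realizes every probability with denominator $q^n$ when $q=2,3,4$. Zhou, Loh and Bruck [3] extended this to all multiples of 2 or 3. They proved that sp circuits fail for primes $q\ge5$, where for example $\frac7{25}$ is missed, and they listed the other bases as open. Lee and Bruck [1] realized all $N$-state distributions with denominator $q^n$ using the switch set $\{\frac12,\frac13,\dots,\frac1q\}$, which has other denominators.

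The problem also has a Russian literature, which is cited here from memory. Skhirtladze [4] treated bases 2 and 3 in 1961. Kolpakov [5] found finite generating sets for sp circuits when $q$ has two distinct prime factors, and for general circuits when $q=5,7$. To our knowledge, for a prime $q\ge11$ it was not known whether *any* finite set of base-$q$ switches generates all base-$q$ probabilities. Logic circuits, which may reuse a random bit, form a stronger model [6].

Let
$$S_q=\left\{\tfrac1q,\ \tfrac2q,\ \tfrac{q-2}q,\ \tfrac{q-1}q\right\},\qquad q\ge3 .$$
The paper contains the following results:

1. A parity obstruction for pswitches with odd denominators (Section II).
2. A circuit over $S_q$ that adds two probabilities exactly, with weights (Section III).
3. Linear-size circuits over $S_q$ for all two-state distributions with denominator $q^n$ (Section IV).
4. The exact set of $N$-state distributions realized over $S_q$, or over $\{\frac1q,\dots,\frac{q-1}q\}$ (Section V).
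5. Exact synthesis of strictly positive polynomial stochastic functions with rational coefficients (Section VI).

### D. Conventions

Fix $q\ge3$, and put $p=1/q$ and $R=\mathbb Z[1/q]$. Constants in $O(\cdot)$ depend only on $q$. Let $V\subseteq R\cap[0,1]$ be the set of probabilities realized by planar two-state circuits over $S_q$. It contains 0 and 1, and it is closed under $xy$, $1-x$ and $x+(1-x)y$.

A number $y$ has *at most $n$ digits* if $q^ny\in\mathbb Z$. Suppose that $\gamma\in R\cap(0,1]$ has at most $n'$ digits. Then $\gamma R=mR$ for a positive integer $m\le q^{n'}$ prime to $q$, and $R/\gamma R=\mathbb Z/m\mathbb Z$. We use two elementary facts.

- **(F1)** A closed interval of length at least $mq^{-L}$ contains a number with at most $L$ digits from every class of $R/mR$. This is because it contains $m$ consecutive multiples of $q^{-L}$.
- **(F2)** If $y$ has at most $n$ digits and $y/\gamma\in R$, then $y/\gamma$ has at most $n+O(n')$ digits.

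## II. Parity

We begin with a restriction that is invisible with two states.

**Theorem 1 (Parity Theorem).** *Suppose that every pswitch of an $N$-state circuit has a rational probability with odd denominator. Then exactly one output state has a probability with odd numerator.*

*Proof.* Reduce modulo 2 in the ring of fractions with odd denominator. For each $y$-pswitch, exactly one of $y$ and $1-y$ is odd. So exactly one joint outcome of the pswitches has odd probability. The state produced by this outcome has odd probability, and every other state has even probability. ∎

For example, no such circuit realizes $(\frac13,\frac13,\frac13)$. Sections III to V show that there is no other obstruction in base $q$.

## III. Adding Probabilities

A *slot* is an edge reserved for a subcircuit. If two slots close with probabilities $w$ and $x$, the closure probability of the whole circuit usually contains a term in $wx$. Our aim is to cancel this term.

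A known fact guides the choice of graph, although the proofs do not use it. Up to sign, the top coefficient of a circuit's closure polynomial is Crapo's beta invariant of the graph with its terminals joined by an edge [7], [8]. For prime $q$, denominators can cancel only if $q$ divides this invariant. The wheel with $q+1$ spokes has invariant $q$.

### A. The Wheel

Put $t=q-1$. A *fan* has a hub $h$ and vertices $v_0,\dots,v_t$. For $1\le i\le t$, the rim switch $v_{i-1}v_i$ is **closed** with probability $r_i$, and the spoke $v_ih$ is **open** with probability $z_i$.

Write $\sim$ for connection in the part of the fan up to $v_i$, and define
$$K_i=\Pr[v_0\sim h],\qquad H_i=\Pr[v_i\sim h],$$
$$T_i=\Pr[v_0\sim h,\ v_i\sim h],\qquad Q_i=\Pr[v_0\sim v_i,\ v_0\not\sim h].$$
Initially $K_0=H_0=T_0=0$ and $Q_0=1$. Let $G_i$ be the value that $K_i$ takes when the $i$th spoke is surely closed. Conditioning on the last two switches gives
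$$\begin{gathered}
G_i=K_{i-1}+r_iQ_{i-1},\qquad Q_i=r_iz_iQ_{i-1},\qquad K_i=G_i-Q_i,\\
T_i=r_iz_iT_{i-1}+(1-z_i)G_i,\qquad H_i=1-z_i+r_iz_iH_{i-1}.
\end{gathered}\tag{1}$$

To form the *wheel*, add two vertices $s,u$ and four edges:

- a $\kappa$-pswitch $su$;
- a $(1-p)$-pswitch $uh$;
- a slot $uv_0$, closed with probability $x$;
- a slot $sv_t$, closed with probability $w$.

With terminals $s$ and $h$, this is a planar circuit.

**Lemma 1 (Wheel Composition Rule).** *The wheel realizes*
$$A+\alpha w+\beta x+p\,\bigl[t(1-\kappa)Q_t-\kappa T_t\bigr]\,wx,\tag{2}$$
*where $A=(1-p)\kappa$, $\ \alpha=H_t\bigl(1-(1-p)\kappa\bigr)$ and $\beta=p\kappa K_t$.*

*Proof.* In the graph without $s$,
$$\begin{aligned}
\Pr[u\sim h]&=1-p+pxK_t,\\
\Pr[v_t\sim h]&=H_t+(1-p)xQ_t,\\
\Pr[u\sim h,\ v_t\sim h]&=(1-p)(H_t+xQ_t)+pxT_t .
\end{aligned}$$
By inclusion and exclusion, the closure probability is the sum of these three quantities with coefficients $\kappa$, $w$ and $-\kappa w$. Now use $1-p=pt$. ∎

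### B. Cancelling the Cross Term

Define $E_i=(t-i\kappa)Q_i-\kappa T_i$. Then $E_0=t$, and $E_t$ is the bracket in (2). By (1),
$$E_i=z_i\,(r_iE_{i-1}+\kappa K_{i-1})-\kappa G_i .\tag{3}$$
Set $b_0=t$ and $b_t=0$. Given nonzero parameters $a_1,\dots,a_t,b_1,\dots,b_{t-1}$, define successively
$$r_i=\frac{a_i-\kappa K_{i-1}}{b_{i-1}},\qquad z_i=\frac{b_i+\kappa G_i}{a_i}.\tag{4}$$
Induction with (3) gives $E_i=b_i$ for every $i$. In particular $E_t=0$, so the cross term vanishes.

It remains to make the weights $\alpha,\beta$ coprime, and to build the switches (4) from $S_q$.

**Lemma 2 (Coprime Weights).** *The parameters can be chosen so that each of $a_1/b_0,\ b_1/a_1,\ a_2/b_1,\dots,a_t/b_{t-1}$ lies in $\{p,p^2,\dots\}$, and $\alpha,\beta$ are coprime in $\mathbb Q[\kappa]$.*

*Proof.* First regard the $2t-1$ parameters as indeterminates. Let $\Lambda$ be their Laurent polynomial ring over $\mathbb Q$. All the quantities above belong to the unique factorization domain $\Lambda[\kappa]$.

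Suppose that a prime element $\varphi$ divides both $\alpha$ and $\beta$. The fraction field $F$ of $\Lambda[\kappa]/(\varphi)$ has transcendence degree $2t-1$ over $\mathbb Q$. It is generated by $\kappa$ and the $2t$ elements $r_i,z_i$, since $b_i=E_i$ and $a_i=r_iE_{i-1}+\kappa K_{i-1}$. We now compute in $F$.

If $\kappa=0$, then $z_t=0$ and $\alpha=1$. Hence $\kappa\ne0$, and $\beta=0$ gives $K_t=0$. If some $r_i=0$, then (1) and (4) give $K_t=K_{i-1}=a_i/\kappa\ne0$. If $z_i=0$ with $i<t$, they give $K_t=G_i=-b_i/\kappa\neq0$. So among the $r_i,z_i$, only $z_t$ can vanish.

As a polynomial in independent variables $r_i,z_i$, we have $K_t=r_1K'$, where
$$K'=1-z_1\bigl(1-r_2(1-z_2(\cdots(1-r_t(1-z_t))\cdots))\bigr).$$
The polynomial $K'$ is irreducible, because it has degree one in $z_1$ with constant term 1. It vanishes in $F$. The equation $\alpha=0$ leaves two cases.

*Case 1: $\kappa=q/t$.* Then $E_t=0$ gives the relation $tQ_t+qT_t=0$. This polynomial is not divisible by $K'$: when all variables equal 1, it has value $t$, while $K'=0$.

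*Case 2: $H_t=0$.* Then $z_t\ne0$, so $Q_t\neq0$. The equation $\kappa(tQ_t+T_t)=tQ_t$ shows that $\kappa$ lies in the field generated by the $r_i,z_i$. The polynomial $H_t$ is not divisible by $K'$: at $z_1=1$, $r_2=0$, $z_t=0$, we have $K'=0$ and $H_t=1$. This uses $t\ge2$.

In each case, $F$ is generated by $2t$ elements that satisfy two coprime polynomial relations. Its transcendence degree is then at most $2t-2$, a contradiction.

By Gauss's lemma, $\alpha$ and $\beta$ are therefore coprime over the fraction field of $\Lambda$. So $U\alpha+W\beta=\Delta$ for some $U,W\in\Lambda[\kappa]$ and nonzero $\Delta\in\Lambda$. Write $\Delta$ as a Laurent polynomial in the $2t-1$ ratios of the statement. It cannot vanish on all of $\{p,p^2,\dots\}^{2t-1}$. Choose a point where it is nonzero. ∎

**Theorem 2 (Adder).** *There are polynomials $A,\alpha,\beta\in R[k]$ with $A(0)=\beta(0)=0$ and $\alpha(0)=1$, and a positive integer $m_0$, such that the following holds for every nonzero $k\in V$.*

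1. *A planar circuit over $S_q$ with two slots realizes $A(k)+\alpha(k)w+\beta(k)x$, and $\alpha(k),\beta(k)>0$. It uses $O(1)$ circuits for $k$ or $1-k$, and $O(1)$ further switches.*
2. *If $k\in m_0R$, then $\alpha(k)R+\beta(k)R=R$.*

*Proof.* Fix the parameters of Lemma 2. Put $\eta_i=b_i/a_i$, so that $\eta_t=0$, and take
$$\kappa=k\,a_t\prod_{i=1}^{t}(1-\eta_i).$$
The number $a_t$ is $1-p$ times a power of $p$, and each $a_t/a_i$ is a power of $p$. All these exponents are nonnegative. Hence $\kappa$, $\kappa/a_i$ and $\kappa/(a_i(1-\eta_i))$ are products of $k$ with fixed elements of $V$.

Rewrite (4) as
$$r_i=\frac{a_i}{b_{i-1}}\Bigl(1-\frac{\kappa}{a_i}K_{i-1}\Bigr),\qquad
z_i=\eta_i+(1-\eta_i)\,\frac{\kappa}{a_i(1-\eta_i)}\,G_i .$$
The numbers $K_{i-1}$ and $G_i$ are closure probabilities of fans made from earlier switches. By induction, using independent copies of those fans, all $r_i$ and $z_i$ lie in $V$. They are also polynomials in $k$ over $R$. The recursion has $2t$ steps, which gives the size bound.

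At $k=0$ we have $z_t=0$, so $\alpha=1$ and $A=\beta=0$. For every $k\in V$ we have $G_i\le r_1=a_1/t<1$, so all $z_i<1$. Thus $H_t\ge1-z_t>0$ and $K_t\ge r_1(1-z_1)>0$. This proves part 1.

By Lemma 2, $U\alpha+W\beta=m_0$ for some $U,W\in\mathbb Z[k]$ and some positive integer $m_0$. If $k\in m_0R$, then $\alpha(k)\equiv1\pmod{m_0}$. Part 2 follows. ∎

**Corollary 1 (Adder Tree).** *There is a number $B=m_1/D>0$ with the following properties. The integer $m_1$ is prime to $q$, and the integer $D$ is a multiple of $q$ and a unit of $R$. For each $d\ge1$, a planar circuit over $S_q$ of size $O(2^d)$ with $2^d$ slots realizes*
$$A_d+B^d(x_1+\dots+x_{2^d}),$$
*where $A_d$ has $O(d)$ digits.*

*Proof.* Let $M(w,x)$ be the adder with $k=1$. Then $M(M(0,x),M(x',0))$ is a constant plus $\alpha\beta(x+x')$. Placing enough $p$-pswitches in series with this circuit gives $A_1+B(x+x')$, with $B$ of the stated form. Compose copies in a binary tree of depth $d$. The constant term is $A_d=A_1\sum_{i<d}(2B)^i$. ∎

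## IV. Realizing 2-state Distributions

The adder tree has exponentially many slots, but its coefficients have only $O(d)$ digits. We first use this surplus to realize every member of one congruence class within one short interval.

**Lemma 3 (A Complete Window).** *There are $y_0,\delta\in R$ with $\delta>0$ such that $y_0+\delta\tau\in V$ for all $\tau\in R\cap[0,1]$. If $\tau$ has at most $n$ digits, $O(n+1)$ switches suffice.*

*Proof.* Fix $d$ so large that $L=d^2$ satisfies $2+(q-1)L<2^d$ and $D^d\le q^L$, and $A_d$ has at most $L$ digits. By base-$q$ expansion, a number in $[0,2]$ with at most $L$ digits is a sum of fewer than $2^d$ terms from $\{1,p,\dots,p^L\}\subseteq V$.

We show that $A_d+B^d\tau\in V$ for every $\tau\in R\cap[1,2]$. The proof is by induction on the number $n$ of digits of $\tau$.

*Base Case:* If $n\le L$, put the terms of $\tau$ in separate slots and leave the remaining slots open.

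*Inductive Step:* Let $n>L$. Since $m_1^dq^{-L}\le B^d$, (F1) provides $\tau'$ with at most $L$ digits such that
$$\tau''=\frac{\tau-\tau'-A_d}{B^d}\in R\cap[1,2].$$
The numerator has at most $n$ digits, and $q$ divides $D$. So $\tau''$ has at most $n-1$ digits. By induction, $\tau-\tau'=A_d+B^d\tau''$ lies in $V$. In particular $\tau'\in[0,2]$.

Put $\tau-\tau'$ in one slot and the terms of $\tau'$ in others, leaving the rest open. This realizes $A_d+B^d\tau$ with $O(1)$ additional switches.

Finally, take $y_0=A_d+B^d$ and $\delta=B^d$. ∎

**Lemma 4 (Approximation with Congruences).** *Let $m\ge1$ be prime to $q$. The elements of $V$ in any one class of $R/mR$ are dense in $[0,1]$.*

*Proof.* We may assume that $q-1$ divides $m$. The image $\bar V$ of $V$ in $R/mR$ is closed under $x\mapsto1-x$ and $x\mapsto px$. Since $p$ has finite order, it is also closed under $x\mapsto x/p$. It is therefore closed under
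$$x\mapsto1-p(1-x/p)=x+(1-p).$$
So $\bar V$ is a union of classes modulo $q-1$. It is also closed under $x\mapsto1-\frac{q-2}qx$, which is $x\mapsto x+1$ modulo $q-1$. Hence $\bar V=R/mR$.

Take $v\in V$ in the required class, and a large $e$ with $p^e\equiv1\pmod m$. The numbers
$$\bigl(1-p^e(1-v)\bigr)\bigl(1-p^e(1-p^e)\bigr)^j,\qquad j\ge0,$$
lie in $V$ and are congruent to $v$. They start within $p^e$ of 1, and they decrease to 0 in steps of at most $p^e$. ∎

To reach an arbitrary target, we place an approximation in one slot of an adder and an exact correction in the other.

**Theorem 3 (2-state Distributions).** *For every $q\ge3$ and $n\ge1$, every probability $\nu/q^n$ is realized by a planar circuit over $S_q$ with $O(n)$ switches. In particular, $V=R\cap[0,1]$.*

*Proof.* Let $y=\nu/q^n\in(0,1)$. If $y<p$, it suffices to realize $qy$ and add one switch in series. If $y>1-p$, use the dual step. Each step removes a digit, so we may assume that $p\le y\le1-p$.

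By Lemma 4, we can fix a nonzero $k\in V\cap m_0\delta R$ so small that its adder has $A+\beta<p$ and $\alpha>1-p$. Then $\alpha\equiv1\pmod\delta$, and $\alpha$ is coprime to $\beta$. So $\alpha$ is invertible modulo $\beta\delta$.

By Lemma 4 again, fix a finite set $W\subseteq V$ that meets every class modulo $\beta\delta$ in every subinterval of $[0,1]$ of length $\beta\delta/\alpha$. Neither $k$ nor $W$ depends on $y$. Consider
$$\tau=\frac{y-A-\beta y_0-\alpha w}{\beta\delta}.$$
The condition $\tau\in R$ prescribes the class of $w$ modulo $\beta\delta$. The condition $0\le\tau\le1$ prescribes an interval for $w$ of length $\beta\delta/\alpha$. This interval lies in $[0,1]$, because $0\le y_0\le y_0+\delta\le1$ and $A+\beta<y<\alpha$. Hence some $w\in W$ satisfies both conditions.

By (F2), $\tau$ has at most $n+O(1)$ digits. Lemma 3 realizes $x=y_0+\delta\tau$ with $O(n)$ switches. The adder then realizes $A+\alpha w+\beta x=y$. ∎

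The size is optimal up to a factor depending on $q$. A circuit with fewer than $n$ pswitches realizes a number with fewer than $n$ digits.

## V. Realizing N-state Distributions

With $N$ states, one circuit must produce $N-1$ prescribed tails together. We again approximate first and correct afterwards. Parity enters in the approximation.

We use the block-interval construction of [1]. Suppose that every state of a circuit $X$ is at most every state of a circuit $Y$, and let $c$ denote a $c$-pswitch. Then $X\vee(c\wedge Y)$ realizes the mixture of their distributions with weights $1-c$ and $c$.

For $1\le j<N$, define
$$J_j(\theta)=(j-1)\vee(\theta\wedge j),$$
where $j-1$ and $j$ are deterministic switches and $\theta$ is a pswitch. The $i$th tail of $J_j(\theta)$ is $1$, $\theta$ or $0$ according as $i<j$, $i=j$ or $i>j$.

**Lemma 5 (Approximating All Tails).** *Let $1>\hat w_1>\dots>\hat w_{N-1}>0$ be real, let $m\ge1$ be prime to $q$, and let $0<\varepsilon<1$. Let $\rho_0=1,\rho_1,\dots,\rho_N=0$ be classes modulo $m$. If $m$ is even, assume that exactly one difference $\rho_i-\rho_{i+1}$ is odd.*

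*Then an sp circuit of size $O(N)$ has tails $w_j\equiv\rho_j\pmod m$ with $|w_j-\hat w_j|\le\varepsilon$. Its pswitch probabilities lie in $R$ and have $O(\log(mN/\varepsilon))$ digits.*

*Proof.* Let $i_*$ be the index of the odd difference if $m$ is even, and let $i_*=0$ otherwise. Start with the deterministic switch $i_*$, and extend its range one state at a time. For $j=i_*+1,\dots,N-1$, replace the current circuit $X$ by $X\vee(c_j\wedge J_j(\theta_j))$. Then, for $j=i_*,\dots,1$, replace $X$ by $J_j(\theta_j)\vee(c_j\wedge X)$.

The result is a mixture of the state $i_*$ and the blocks $J_j(\theta_j)$. The weight $\lambda_j$ of block $j$ is a product of factors $c_i$ and $1-c_i$. The tails are integer polynomials of the form
$$w_j=\lambda_j\theta_j+(\text{a polynomial in the }c_i).$$
We solve for the $2(N-1)$ parameters separately in three rings.

*Over the reals.* Take $\theta_j=1$ for $j>i_*$ and $\theta_j=0$ otherwise, so that each block is the newly added state. At each step, choose $c_j$ so that the circuit has the target distribution conditioned on its current range. This only requires division by the mass of that range, which is positive. All parameters lie in $[0,1]$.

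*Modulo the largest power of 2 dividing $m$.* Use the same formulas with the masses $\rho_i-\rho_{i+1}$. Every range contains $i_*$, so its mass is odd and hence invertible.

*Modulo the odd part of $m$.* Set every $c_j=\frac12$. All the $\lambda_j$ are then invertible, so we can solve $w_j=\rho_j$ for $\theta_j$.

By the Chinese remainder theorem and (F1), choose each parameter in $R\cap[0,1]$ with its required class modulo $m$, within $\varepsilon/(2N)$ of its real value. Changing one switch probability changes each tail by at most the same amount. This gives the error bound. ∎

**Theorem 4 (N-state Distributions).** *Let $q\ge3$, and let $S$ be any switch set with $S_q\subseteq S\subseteq R\cap(0,1)$, such as $\{\frac1q,\dots,\frac{q-1}q\}$. Using $S$ and the deterministic switches, a distribution is realizable if and only if both of the following hold:*

1. *It has the form $(\nu_0/q^n,\dots,\nu_{N-1}/q^n)$ with integers $\nu_i\ge0$ and $n\ge1$.*
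2. *Either $q$ is even, or exactly one $\nu_i$ is odd.*

*In that case, a planar circuit over $S_q$ with $O(N^2n)$ switches suffices.*

*Proof.* Condition 1 is clearly necessary, and condition 2 is necessary by Theorem 1.

For sufficiency, discard the states of probability zero. They can be restored afterwards by relabelling the deterministic switches in order, and clipping the output with one series and one parallel deterministic switch. We may thus assume that $2\le N\le q^n$, and that the target tails $1>y_1>\dots>y_{N-1}>0$ have all gaps at least $q^{-n}$, including the gaps to 0 and 1.

*Part 1: The circuit.* Put $d=\lceil\log_2N\rceil=O(n)$. Take $k=2m_0Bp^e$, with $e=n+O(1)$ so large that $k<1$ and
$$A,\ \beta,\ 1-\alpha\ \le\ q^{-n}/4 .$$
By Theorem 3, this adder can be built with $O(n)$ switches.

Place the depth-$d$ adder tree in its $x$ slot. For $1\le j<N$, place $J_j(\tau_j)$ in slot $j$ of the tree, and put state 0 in the other slots. In the $w$ slot, place a circuit with tails $w_j$. The $j$th tail of the whole circuit is
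$$C_j+\alpha w_j+\gamma\tau_j,\qquad\text{where }\ \gamma=\beta B^d,\quad C_j=A+\beta A_d+\gamma(N-1-j).\tag{5}$$

*Part 2: The approximation.* Set $\hat w_j=(y_j-C_j-\gamma/2)/\alpha$. The output of the tree is a probability, so
$$0\le C_j+\gamma/2\le A+\beta\le q^{-n}/2 .$$
Together with the bound on $1-\alpha$, this gives $1>\hat w_1>\dots>\hat w_{N-1}>0$.

We have $\alpha\equiv1\pmod B$, and $\alpha$ is coprime to $\beta$. So we may define $\rho_j=(y_j-C_j)/\alpha$ in $R/\gamma R=\mathbb Z/m\mathbb Z$. If $q$ is even, then $m$ is odd. If $q$ is odd, then $k\in2R$ gives $A\equiv\beta\equiv0$ and $\alpha\equiv1\pmod 2$. In that case $m$ is even and $\rho_j\equiv y_j\pmod2$, so condition 2 supplies the hypothesis of Lemma 5.

Apply Lemma 5 with $\varepsilon=\gamma/2$. Since $\gamma$ has $O(n)$ digits, each of the resulting $O(N)$ switch probabilities has $O(n)$ digits. Each tail $w_j$ therefore has $O(Nn)$ digits.

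*Part 3: The correction.* Put $\tau_j=(y_j-C_j-\alpha w_j)/\gamma$. The congruence for $w_j$ gives $\tau_j\in R$. The error bound and $\alpha\le1$ give $0\le\tau_j\le1$. With this choice, (5) equals $y_j$ for every $j$.

By (F2), each $\tau_j$ has $O(Nn)$ digits. Replace all the pswitches by the circuits of Theorem 3. The total size is $O(N^2n)$. ∎

For $q=2$, every dyadic distribution is realizable by [1]. The classification therefore covers all bases.

## VI. Stochastic Functions

Lee and Bruck name stochastic functions as a direction for further work. Suppose that we have independent pswitches with unknown probabilities $\xi_1,\dots,\xi_\ell$, and also with probabilities $1-\xi_1,\dots,1-\xi_\ell$. Which functions of $\xi$ can a fixed circuit realize? For algorithms, this is the Bernoulli factory problem [9].

The highest-degree part of the closure polynomial of an sp circuit is a single monomial. So sp circuits cannot realize even $(1+\xi_1+\xi_2)/4$. General circuits do much better.

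**Theorem 5 (Polynomial Distributions).** *Let $f_0,\dots,f_{N-1}\in\mathbb Q[\xi_1,\dots,\xi_\ell]$ sum to 1 and be strictly positive on $[0,1]^\ell$. There is a planar circuit that realizes $(f_0(\xi),\dots,f_{N-1}(\xi))$ for every $\xi\in[0,1]^\ell$. Each of its pswitches has probability $\xi_i$, $1-\xi_i$ or a rational constant.*

Since the constant $\frac12$ is now available, a smaller adder suffices. Take the bridge with terminals $s,h$ and inner vertices $u,v$. Give its edges $su,vh,sv,uh,uv$ the probabilities $w,x,b,1-b,\frac12$. Checking the four cases $w,x\in\{0,1\}$ shows that it realizes
$$\tfrac12+(1-b)\bigl(1-\tfrac b2\bigr)\bigl(w-\tfrac12\bigr)+\tfrac{b(1+b)}2\bigl(x-\tfrac12\bigr).\tag{6}$$
A *chain* of bridges is formed by placing each bridge in the $w$ slot of the previous one.

Let $\mathcal P$ be the set of polynomials realized by two-state sp circuits with the permitted switches. It is closed under products and under $P\mapsto1-P$. On $\mathbb C[\xi]$, define
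$$\|f\|=\inf\Bigl\{\sum_i|c_i|\ :\ f=\sum_ic_iP_i,\ P_i\in\mathcal P\Bigr\},$$
where the sums are finite. This norm is submultiplicative, and it dominates the supremum norm on the cube. The completion $\mathcal B$ is a commutative Banach algebra.

**Lemma 6 (Small Corrections).** *Every rational polynomial $f$ with $\|f-\frac12\|<\frac1{20}$ is realized by a planar two-state circuit.*

*Proof.* Write $f-\frac12=\sum c_iP_i$ with $\sigma=\sum|c_i|<\frac1{20}$. By taking real parts and then a nearby rational solution of this rational linear system, we may assume that the $c_i$ are rational. Repeating terms gives
$$f=\tfrac12+\frac\sigma M\sum_{j=1}^M\pm P_j,$$
with $M$ as large as we wish.

Chain $M$ bridges with $b=1/M$, and put $\frac12$ in the last $w$ slot. By (6), the chain realizes $\frac12+\sum_j\lambda_j(x_j-\frac12)$. For large $M$, every $\lambda_j\ge1/(10M)$, since $e^{-3/2}>\frac15$.

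Take $x_j=\frac12\pm\frac{\sigma}{M\lambda_j}P_j$. Either $x_j$ or $1-x_j$ equals $\frac12(1-cP_j)$ for a rational $c\in[0,1]$. So $x_j\in\mathcal P$, and the chain realizes $f$. ∎

**Lemma 7 (Approximation in Norm).** *Let $f,g$ be real polynomials with $0<f<g$ on $[0,1]^\ell$. Then $g$ is invertible in $\mathcal B$, and $f/g$ lies in the closure $\bar{\mathcal P}$ of $\mathcal P$.*

*Proof.* A real polynomial $\psi$ that is strictly positive on the cube is a nonnegative combination of products of the $\xi_i$ and $1-\xi_i$ [10]. For such a product $P$ and rational $c\ge0$, the polynomials $(1-cP/n)^n$ eventually lie in $\mathcal P$, and they converge in $\mathcal B$ to $e^{-cP}$. Taking products and limits gives $e^{-\psi}\in\bar{\mathcal P}$.

A character of $\mathcal B$ acts on polynomials as evaluation at some $\zeta\in\mathbb C^\ell$. It has modulus at most 1 on $\bar{\mathcal P}$. Hence $\operatorname{Re}\psi(\zeta)\ge0$ for all such $\psi$. Apply this to $\xi_i+\varepsilon$, $1-\xi_i+\varepsilon$ and $(\xi_i-\operatorname{Re}\zeta_i)^2+\varepsilon$, and let $\varepsilon\to0$. We obtain $\zeta\in[0,1]^\ell$.

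By Gelfand's theory, $1-f/C$ therefore has spectral radius less than 1 for a large constant $C$. So the series
$$\log f=\log C-\sum_{n\ge1}\frac{(1-f/C)^n}{n}$$
converges in $\mathcal B$. The same holds for $g$.

Thus $\log g-\log f$ is a limit in $\mathcal B$ of real polynomials $\psi_n$. These are eventually positive on the cube, because convergence in $\mathcal B$ implies uniform convergence there. Hence $f/g=\lim e^{-\psi_n}\in\bar{\mathcal P}$. ∎

*Proof of Theorem 5.* Let $y_j=\sum_{i\ge j}f_i$. Chain $N-1$ bridges with a small rational $b>0$, and place $J_j(\tau_j)$ in the $j$th $x$ slot. If the circuit in the last $w$ slot has tails $w_j$, then the chain has tails
$$C_j+\alpha w_j+\gamma_j\tau_j .$$
Here $C_j,\alpha,\gamma_j$ are rational constants with $\gamma_j>0$. As $b\to0$, we have $\alpha\to1$ and $C_j,\gamma_j\to0$. Fix $b$ so small that the polynomials $\hat w_j=(y_j-C_j-\gamma_j/2)/\alpha$ satisfy $1>\hat w_1>\dots>\hat w_{N-1}>0$ on the cube. Put $\hat w_N=0$.

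By Lemma 7, choose $P_j\in\mathcal P$ close in norm to $(1-\hat w_j)/(1-\hat w_{j+1})$. The circuit $\bigvee_{j=1}^{N-1}\bigl((1-P_j)\wedge j\bigr)$ has tails $w_j=1-\prod_{i\ge j}P_i$. These can be made arbitrarily close in norm to $\hat w_j$. Lemma 6 then realizes the rational polynomials
$$\tau_j=\tfrac12+\frac{\alpha(\hat w_j-w_j)}{\gamma_j}.$$
With these corrections, the $j$th tail is exactly $y_j$. ∎

## VII. Conclusion

We determined the distributions that multivalued relay circuits realize from base-$q$ switches. Four kinds of switch and planar wiring suffice in every base. For two states, every probability with denominator $q^n$ is realized in linear size. For more states, parity is the only obstruction. The same method of approximation followed by exact additive correction realizes every strictly positive polynomial distribution with rational coefficients.

Some questions remain open. The constants in our size bounds grow rapidly with $q$, and we do not know whether the factor $N^2$ can be reduced to $N$. Theorem 5 comes with no size bound. Finally, the wheel uses the fact that the switch $\frac{q-1}q$ has integer odds, so we have not classified arbitrary rational switch sets.
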